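# Function-Free Predicate Constraint Satisfiability Modulo Order: Decidability over ℤ and ℚ, and Independence over ℝ

Claude

*Autonomous unpublished manuscript*

## Abstract

The constraint language pfwCSP of Unno, Satake, Terauchi and Koskinen combines arbitrary clauses with unknown functions and unknown well-founded relations. We ask whether its satisfiability problem becomes decidable when function variables are removed and the background theory is reduced to order and numerals. We show that this fragment is NEXPTIME-complete over the integers and over the rationals. Over the reals, if ZFC is consistent, it neither proves nor refutes that the fragment is decidable. The problem is $\Sigma^1_2$-hard if $2^{\aleph_0}<\aleph_\omega$, even when equality is the only interpreted relation, and it is NEXPTIME-complete after adding at least $\beth_\omega$ Cohen reals. Under the same consistency assumption, it is decidable whether ZFC proves a given instance of the fragment satisfiable over the reals, but undecidable whether ZFC proves it unsatisfiable.

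## 1 Introduction

Predicate constraints let a verifier separate the question of what a proof must look like from the search for one. To extend this approach beyond safety, Unno, Satake, Terauchi and Koskinen [1] introduced pfwCSP. Its clauses need not be Horn, may contain function variables, and may require predicate variables to denote well-founded relations. They observed that this last feature removes the guarantee that an unsatisfiable problem has a finite unsatisfiable set of ground instances.

Over arithmetic, Horn clauses are already undecidable, which hides the separate cost of well-foundedness. This paper isolates that cost by asking:

> Is pfwCSP decidable if there are no function variables and data can only be compared?

We call such problems *order instances*. The answer is known to be positive for general clauses without well-foundedness [12, 22], and for the termination of programs that only compare integers [3]. The combination goes beyond both, since the solver must *choose* relations subject to termination requirements. We obtain three results.

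- Over $\mathbb Z$ and $\mathbb Q$, order instances reduce to propositional satisfiability and are NEXPTIME-complete (Theorem 4.1). In particular, unsatisfiability has finite certificates again. The same holds over $\mathbb R$ if solutions must be Borel.
- With unrestricted solutions over $\mathbb R$, the problem is $\Sigma^1_2$-hard whenever $2^{\aleph_0}<\aleph_\omega$, and so under the continuum hypothesis CH (Theorem 5.1).
- After adding at least $\beth_\omega$ Cohen reals, the problem over $\mathbb R$ is NEXPTIME-complete (Theorem 6.1).

Thus, if ZFC is consistent, the existence of a decision procedure over $\mathbb R$ is independent of it.

Section 2 illustrates the results, and Section 3 defines the fragment. Section 4 gives the reduction to propositional satisfiability. Sections 5 and 6 prove the two halves of the independence result. Section 7 discusses related work, and Section 8 concludes.

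## 2 Overview

### 2.1 Constraints that depend on the domain

Order instances arise in synthesis. Suppose that a program has two commands $T_1,T_2$ given by order formulas, and that a memoryless controller $C$ chooses between them while reading only a part $\bar x_0$ of the state $\bar x$. The controller enforces termination from all states exactly when some well-founded $W$ satisfies

$$C(\bar x_0)\wedge T_1(\bar x,\bar x')\Rightarrow W(\bar x;\bar x'),\qquad \neg C(\bar x_0)\wedge T_2(\bar x,\bar x')\Rightarrow W(\bar x;\bar x').$$

For a second example, view data values as requests and let $x\prec y$ mean that $x$ is served before $y$. The instance FAIR requires $\succ$ and $F$ to be well-founded and has the clauses

$$x\ne y\Rightarrow x\prec y\vee y\prec x,\qquad x\prec x'\wedge x'\prec y\Rightarrow F(x,y;x',y).$$

The first clause makes $\prec$ a well-order. The second says that each request waits for only finitely many others. So FAIR is satisfiable exactly over countable domains. It separates $\mathbb Q$ from $\mathbb R$, although these orders have the same first-order theory.

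Now guess another well-order and impose FAIR on each of its proper initial segments (Lemma 5.5). This gives a three-clause instance that is satisfiable over $\mathbb R$ if and only if CH holds.

### 2.2 Solving with hidden structure

No solution of FAIR over $\mathbb Q$ is definable from $<$, so it is not enough to search among order formulas. We instead represent rationals by binary strings of distinct lengths, and serve shorter strings first. This representation suffices for every instance: apart from numerals, a solution need only inspect the order of the strings and compare the lengths of their common prefixes.

Over $\mathbb R$ we use infinite strings together with an arbitrary well-order. Searching among solutions defined from this structure is always sound, and it is complete in the Cohen extension. When the continuum is below $\aleph_\omega$, there are other solutions, and they can be made to simulate a counter.

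## 3 Predicate Constraint Satisfaction Problems over Orders

We work in ZFC. An *order instance* $I=(\mathcal C,\mathcal R)$ consists of a finite set $\mathcal C$ of clauses and a set $\mathcal R$ of *well-founded predicate variables*. A clause is a disjunction of predicate literals and a quantifier-free formula $\varphi$ over $<$ and $=$. Terms are variables or numerals. Numerals are written in binary, and are integers over $\mathbb Z$ and rationals over $\mathbb Q$ and $\mathbb R$. We assume without loss of generality that arities are positive.

A *solution* over a domain is a semantic solution in the sense of [1]. It interprets the predicate variables by relations so that all clauses hold universally and no $W\in\mathcal R$ has an infinite chain $W(\bar a_0;\bar a_1),W(\bar a_1;\bar a_2),\dots$.

An instance is *pure* if it has no numerals. An *equality instance* is a pure instance without $<$. A pure instance is *normal* if it contains the transitivity clause of each $W\in\mathcal R$. The *width* of an instance is the maximum of its arities and of the number of variables in a clause.

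The inverse image of a well-founded relation under any map is well-founded. Hence solutions of pure instances pull back along order embeddings, and solutions of equality instances pull back along injections.

**Lemma 3.1.** *Let $(A,B)$ be $(\mathbb Z,\mathbb N)$, $(\mathbb Q,\mathbb Q)$ or $(\mathbb R,\mathbb R)$. From an order instance $I$ of size $s$ one can compute, in time $2^{\mathrm{poly}(s)}$, a normal instance $I'$ of width $\mathrm{poly}(s)$ that is satisfiable over $B$ if and only if $I$ is satisfiable over $A$. Over $\mathbb R$, Borel solutions of $I$ give analytic solutions of $I'$, and Borel solutions of $I'$ give Borel solutions of $I$.*

*Proof.* First make each $W\in\mathcal R$ an ordinary variable, and add a fresh well-founded variable with clauses saying that it is transitive and contains $W$. This preserves satisfiability over every domain, because transitive closure preserves well-foundedness. The transitive closure of a Borel relation is analytic.

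Next move all numerals into the $\varphi$-parts, using fresh variables, and partition $A$ into *cells*:

- For $\mathbb Q$ and $\mathbb R$, take the numerals as singletons and the remaining open intervals.
- For $\mathbb Z$, let $M$ bound the absolute values of the numerals. Take the singletons in $[-M,M]$ and the two remaining rays.

For each cell $t$ fix a surjection $\pi_t:B\to t$ that is constant or strictly monotone. Any comparison between $\pi_t(x)$ and $\pi_{t'}(y)$, or between $\pi_t(x)$ and a numeral, is then a truth value or a comparison between $x$ and $y$.

Introduce a variable $X_{\bar t}$ for each predicate variable $X$ and tuple $\bar t$ of cells. Copy each clause once for every assignment of cells to its variables, translating the comparisons. For well-founded $W$, declare the variables $W_{\bar t,\bar t}$ well-founded. Their transitivity clauses are among the copies.

A solution over $A$ pulls back along the $\pi_t$. Conversely, choose a preimage $b_a$ of each $a\in A$ under the map of its cell $t_a$, and set
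$$X(a_1,\dots,a_m)=X_{t_{a_1},\dots,t_{a_m}}(b_{a_1},\dots,b_{a_m}).$$
All clauses hold. By transitivity, an infinite $W$-chain would have an infinite subchain within one tuple $\bar t$ of cells, contradicting the well-foundedness of $W_{\bar t,\bar t}$. Over $\mathbb R$ all the maps used are Borel. ∎

The first step alone makes an equality instance normal, over any domain.

## 4 Reduction Algorithm from Order Instances to SAT

**Theorem 4.1.** *The following problems are NEXPTIME-complete:*

1. *satisfiability of order instances over $\mathbb Z$;*
2. *satisfiability of order instances over $\mathbb Q$;*
3. *existence of a Borel solution of an order instance over $\mathbb R$;*
4. *satisfiability of equality instances over any fixed set of size at least $\beth_\omega$.*

We define one reduction, parameterized by a class of structures. We then show that it is computable, and that it is correct in each case.

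### 4.1 Patterns and schemes

Let $\mathsf K$ be a class of linear orders carrying finitely many additional relations, closed under nonempty substructures. The *pattern* of a tuple in a member of $\mathsf K$ is the set of atomic formulas, including equalities, that it satisfies.

A *scheme* assigns to each $m$-ary predicate variable a set of patterns of $m$-tuples. It therefore interprets the predicate variables in every member of $\mathsf K$.

A pattern $\tau$ of $2d$-tuples is *recurrent* if some member of $\mathsf K$ contains $d$-tuples $\bar a_0,\bar a_1,\dots$ such that $(\bar a_i,\bar a_j)$ has pattern $\tau$ for all $i<j$.

For a normal instance $I$, the propositional formula $\Phi_{\mathsf K}(I)$ has variables $[X,\tau]$, so its assignments are the schemes. It has two kinds of clauses.

- **(P1)** Take a clause of $I$ and a pattern of its variables that falsifies its $\varphi$-part. Include the disjunction of its predicate literals, with each $X(\bar x)$ replaced by $[X,\tau]$ for the induced pattern $\tau$ of $\bar x$.
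- **(P2)** Include $\neg[W,\tau]$ for each $W\in\mathcal R$ and each recurrent $\tau$ of the arity of $W$.

**Lemma 4.2.** *For a normal instance $I$ and a scheme, the following are equivalent: (i) the scheme satisfies $\Phi_{\mathsf K}(I)$; (ii) it solves $I$ on every member of $\mathsf K$; (iii) it solves $I$ on every countable member of $\mathsf K$.*

*Proof.* Assume (i). By (P1) all clauses of $I$ hold, so each $W\in\mathcal R$ is transitive. An infinite $W$-chain would satisfy $W(\bar a_i;\bar a_j)$ for all $i<j$. By Ramsey's theorem it would have an infinite subsequence on which all these pairs have one pattern, contradicting (P2). This gives (ii), which implies (iii).

Every pattern occurs in a finite member, and every recurrent pattern has a witness in a countable member. So (iii) implies (i). ∎

### 4.2 Five classes of structures

For finite or infinite binary strings $x,y$, let $x\wedge y$ be their longest common prefix, called their *meet*. Let $\Delta(x,y)\in\mathbb N\cup\{\infty\}$ be its length. Thus $\Delta(x,x)$ is the length of $x$.

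An *antichain* is a set of strings none of which is a proper prefix of another. It is *skew* if distinct finite meets $x\wedge y$ of its elements have distinct lengths, where $x=y$ is allowed. We equip antichains with the lexicographic order $<$ and the relation $\Delta(x,y)\le\Delta(u,v)$.

| Class | Members |
|---|---|
| $\mathsf N$ | suborders of $\mathbb N$ |
| $\mathsf W$ | well-orders |
| $\mathsf Q$ | skew antichains of finite strings |
| $\mathsf B$ | skew subsets of $2^\omega$ |
| $\mathsf R$ | members of $\mathsf B$ with an additional, arbitrary well-order $\prec$ |

Let $P\subseteq2^\omega$ be nonempty and perfect. A *splitting node* of $P$ is a finite string $s$ such that both $s0$ and $s1$ extend to elements of $P$. Going through the finite strings $s$ in length-lexicographic order, choose splitting nodes $h_P(s)$ of strictly increasing length, with $h_P(sb)$ extending $h_P(s)b$. Taking limits extends $h_P$ to a continuous map $2^\omega\to P$. We write $h$ for $h_{2^\omega}$.

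**Lemma 4.3.** *The map $h_P$ sends every antichain order-isomorphically onto a skew antichain. It preserves the pattern of every tuple whose entries form a skew antichain.*

*Proof.* By construction, $h_P$ preserves the lexicographic order and meets. It gives distinct finite strings images of distinct lengths, and it preserves strict comparisons of lengths. ∎

### 4.3 Computing the formula

We use Theorem 2.2 of [4]. Given a synchronous finite automaton for a binary relation on words, it is decidable in NL whether the relation has an *infinite clique*, that is, distinct words $w_0,w_1,\dots$ with $w_i$ related to $w_j$ for all $i<j$.

**Lemma 4.4.** *For each of the five classes, the patterns of $k$-tuples can be listed, and the recurrent ones identified, in time $2^{\mathrm{poly}(k)}$.*

*Proof.* Listing is immediate for $\mathsf N$ and $\mathsf W$. A skew antichain with at most $k$ elements has fewer than $2k$ finite meets. Number positions from $0$, and delete from all its strings each position that is not the length of such a meet. If the strings were infinite, append zeros. The pattern is unchanged, so a search over $2^{O(k^2)}$ tuples lists the patterns of $\mathsf Q$ and $\mathsf B$. An $\mathsf R$-pattern is a $\mathsf B$-pattern together with a $\mathsf W$-pattern that has the same equalities.

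Now let $\tau$ be a pattern of pairs $(\bar a,\bar b)$ of $d$-tuples. If it says $\bar a=\bar b$, a constant sequence shows that it is recurrent. Otherwise the tuples of any witness are distinct, and we proceed by cases.

*Class $\mathsf N$.* Write numbers in unary. An automaton with $O(d)$ states reads $2d$ words in parallel and checks that they end in the order prescribed by $\tau$. The pattern is recurrent exactly when this relation has an infinite clique.

*Class $\mathsf Q$.* The pattern prescribes a sequence of $O(d)$ events at distinct positions. In each event, a group of strings that have agreed so far either splits in a specified way or ends. An automaton with $O(d)$ states and $2^{O(d)}$ letters checks this. A witness of recurrence is an infinite clique. Conversely, the strings of an infinite clique form an antichain, and applying $h$ gives a witness by Lemma 4.3.

*Class $\mathsf B$.* We first show that every countable skew $Y\subseteq2^\omega$ has an isomorphic copy whose elements differ from $0101\cdots$ in finitely many positions.

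Enumerate $Y$. For each $\ell$ there is at most one meet $s_\ell$ of length $\ell$. When it exists, let $y_\ell$ be the first element of $Y$ that extends it. Define $e(y)$ in blocks of two bits. If $y_\ell$ exists and $\Delta(y,y_\ell)=\ell$, block $\ell$ consists of two copies of the bit $y(\ell)$. Otherwise it is $01$.

Block $\ell$ depends only on the first $\ell+1$ bits of $y$. If $x<y$ and $\Delta(x,y)=\ell$, then $e(x)<e(y)$, and they first differ in block $\ell$, at a position depending only on $\ell$. So $e$ is an isomorphism onto its image. A block of $e(y)$ differs from $01$ only if $y$ splits at that level from an earlier element of the enumeration. This happens finitely often.

We may therefore represent points by finite words, reading a missing bit at position $p$ as $p\bmod2$. The argument for $\mathsf Q$ now applies, with splitting events only.

*Class $\mathsf W$.* We claim that $\tau$ is recurrent if and only if:

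- it says $a_r\le b_r$ for each coordinate $r$; and
- some linear order contains $\bar a_0,\bar a_1,\bar a_2$ with $(\bar a_i,\bar a_j)$ of pattern $\tau$ for all $i<j$.

Both conditions are necessary. Conversely, compare the elements of $\mathbb N\times\{1,\dots,d\}$ as $\tau$ prescribes. Any three elements involve at most three tuples, so the second condition makes this a total preorder. By the first condition, its quotient is a union of $d$ nondecreasing sequences, and hence a well-order. Both conditions can be checked by listing patterns.

*Class $\mathsf R$.* A pattern is recurrent exactly when its $\mathsf B$-part and its $\mathsf W$-part are. Indeed, witnesses for the two parts have the same equalities between entries, so the well-order of one can be transported to the other. ∎

### 4.4 Soundness and completeness

We use two partition theorems.

**Erdős–Rado theorem** (see [11]). *For finite $n$, every coloring of the $n$-element subsets of a cardinal $\kappa\ge\beth_\omega$ with at most $2^{\aleph_0}$ colors has a homogeneous set of order type $\omega_1$.*

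**Blass's theorem** [5]. *Color the tuples from $2^\omega$ of length at most $n$ with finitely many colors, so that each color class is a Boolean combination of analytic sets. Then there is a nonempty skew perfect set on which the color of a tuple depends only on its $\mathsf B$-pattern.*

The second theorem is usually stated for continuous colorings of the $k$-element subsets of a perfect set. To obtain the form above, color each finite set by the colors of all tuples formed from it. These colorings are Baire measurable, so Mycielski's theorem [17] makes them continuous on a perfect set. Then apply the usual statement for $k=1,\dots,n$.

**Lemma 4.5.** *Let $I$ be a normal instance.*

1. *$I$ is satisfiable over $\mathbb N$ if and only if $\Phi_{\mathsf N}(I)$ is satisfiable.*
2. *$I$ is satisfiable over $\mathbb Q$ if and only if $\Phi_{\mathsf Q}(I)$ is satisfiable.*
3. *If $I$ has an analytic solution over $\mathbb R$, then $\Phi_{\mathsf B}(I)$ is satisfiable. If $\Phi_{\mathsf B}(I)$ is satisfiable, then $I$ has a Borel solution over $\mathbb R$.*
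4. *If $I$ is an equality instance, it is satisfiable over a set of size at least $\beth_\omega$ if and only if $\Phi_{\mathsf W}(I)$ is satisfiable.*
5. *If $\Phi_{\mathsf R}(I)$ is satisfiable, then $I$ is satisfiable over $\mathbb R$.*

*Proof.* To obtain a solution from a satisfying scheme, it suffices by Lemma 4.2 to embed the domain in a member of the class.

- For (1) there is nothing to do, and for (4) we well-order the domain.
- For (2), the antichain $\{w01:w\in\{00,11\}^*\}$ is a countable dense order without endpoints. Its image under $h$ is in $\mathsf Q$.
- For (3) and (5), embed $\mathbb R\cong(0,1)$ in $2^\omega$ by binary expansions and apply $h$. This embedding and the relations of $\mathsf B$ are Borel. For (5), add any well-order.

Conversely, fix a solution, and let $n$ be the width of $I$. We verify condition (iii) of Lemma 4.2.

For (1) and (4), well-order the domain, using the usual order in (1). Color each $n$-element set by the truth values of all atoms over it, naming its elements by their positions. Ramsey's theorem gives a homogeneous set of type $\omega$ in (1), and the Erdős–Rado theorem gives one of type $\omega_1$ in (4). A smaller subset of it can be enlarged to size $n$ by adding elements on top, so the solution there is given by a scheme. Every countable member of the class embeds in the homogeneous set.

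For (3), pull the solution back to $2^\omega$ along its embedding as the Cantor set. By Blass's theorem it is given by a scheme on some skew perfect $P$. Every member of $\mathsf B$ embeds in $P$ through $h_P$.

For (2), let $q(s)$ be the rational with binary expansion $0.s1$. This map is increasing on every antichain. For $m\le n$, color a tuple $(x_1,y_1,\dots,x_m,y_m)$ from $2^\omega$ with all $x_i\ne y_i$ by the set of predicate variables true at
$$\big(q(x_1\wedge y_1),\dots,q(x_m\wedge y_m)\big).$$
Give other tuples a dummy color, and take $P$ from Blass's theorem.

For $Y\in\mathsf Q$ and $y\in Y$, choose $y^0,y^1\in P$ extending $h_P(y)0$ and $h_P(y)1$. By Lemma 4.3, the pattern of $(y_1,\dots,y_m)$ determines that of $(y_1^0,y_1^1,\dots,y_m^0,y_m^1)$. Hence the pullback of the solution to $Y$ along $q\circ h_P$ is given by a scheme that does not depend on $Y$. ∎

*Proof of Theorem 4.1.* Lemmas 3.1, 4.4 and 4.5 reduce each problem to propositional satisfiability in exponential time.

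For hardness, we use the NEXPTIME-hardness of satisfiability for equality-free first-order clauses whose terms are variables and constants $c_1,\dots,c_m$ [16]. Replace the constants by variables $z_1,\dots,z_m$, and pass these as extra arguments to every predicate. Guard each clause by the condition that the $z_i$ are distinct and that every other variable equals one of them.

Over any infinite domain, this equality instance is satisfiable exactly when the original clauses have a Herbrand model. In that case it has a solution definable from equality, which is Borel over $\mathbb R$. ∎

## 5 Undecidability When the Continuum Is Small

**Theorem 5.1.** *For each finite $n\ge1$, satisfiability of equality instances over a set of size $\aleph_n$ is $\Sigma^1_2$-hard. In particular, this holds over $\mathbb R$ if $2^{\aleph_0}<\aleph_\omega$.*

The proof builds a counter on a set of size $\aleph_1$ and then passes to successor cardinals.

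### 5.1 Counter instances

A *counter instance* is a pfwCSP over $\mathbb N$ of the following form. The premise of each clause is a conjunction of atoms $i=0$ and $j=i+1$. Its conclusion is a disjunction of predicate literals whose arguments are variables.

**Lemma 5.2.** *Satisfiability of counter instances is $\Sigma^1_2$-hard.*

*Proof.* By Kleene's normal form, a $\Sigma^1_2$ set has the form
$$\{e:\exists X\subseteq\mathbb N\ (R_e^X\text{ is well-founded})\},$$
where the binary relation $R_e^X$ is enumerated by a counter machine with oracle $X$, computable from $e$.

Use a unary predicate variable $X$, and one predicate variable for the reachable counter values at each program location. Initialization, increments, decrements and zero tests give clauses of the permitted form. The two branches of an oracle test use $X(i)$ and $\neg X(i)$. Finally, require a well-founded variable $W$ to contain each output pair.

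In any solution, $W\supseteq R_e^X$. Conversely, if $R_e^X$ is well-founded, the actual reachable values and $W=R_e^X$ form a solution. ∎

### 5.2 A counter from equality

Universal clauses cannot assert directly that a successor exists. We will arrange that the absence of a successor produces an infinite chain in a well-founded relation.

The equality instance $K$ has well-founded variables $\succ,\sqsupset,F,G$ and ordinary variables $S,E$. We write $\prec$ and $\sqsubset$ for the converses of $\succ$ and $\sqsupset$. Below, $p,p',q,r$ stand for pairs of variables.

- **(K1)** $x\ne y\Rightarrow x\prec y\vee y\prec x$.
- **(K2)** $p\sqsubset q\Rightarrow p\sqsubset r\vee r\sqsubset q$.
- **(K3)** $p\sqsubset p'\wedge p'\sqsubset q\Rightarrow F(p,q;p',q)$.
- **(K4)** If $x,y,w$ are distinct, then some two of $(x,y),(x,w),(y,w)$ are related by $\sqsubset$.
- **(K5)** $x\prec z\Rightarrow S(z,x,x)$.
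- **(K6)** $S(z,x,y)\wedge x'\prec z\wedge x'\ne x\wedge(x,w)\sqsubset(x,x')\Rightarrow E(z,x,y,x')\vee G(z,x,y,w;z,x,y,x')$.
- **(K7)** $E(z,x,y,x')\Rightarrow S(z,y,x')$.

A triple is *initial* if its last two entries are equal. There is a *tick* from $(z,x,y)$ to $(z,y,x')$ if $E(z,x,y,x')$ holds.

**Lemma 5.3.**

1. *Every solution of $K$ over an uncountable set has an infinite path of ticks starting at an initial triple.*
2. *Over a set $A$ of size $\aleph_1$, there are a solution of $K$ and a map $t:A^3\to\mathbb N$ that is zero on initial triples and increases by exactly one along each tick.*

*Proof.* (1) By (K1) and well-foundedness, $\prec$ is a well-order. Let $A_1$ be its initial segment of type $\omega_1$.

The relation $\sqsubset$ is asymmetric, so (K2) makes it a strict weak order. Its classes are well-ordered, and by (K3) each has finitely many predecessors. So there is a map $\delta$ from pairs to $\mathbb N$ such that $p\sqsubset q$ if and only if $\delta(p)<\delta(q)$.

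Call a nonempty set $Y$ *crowded* if, for every $x\in Y$, the function $\delta(x,\cdot)$ is unbounded on $Y\setminus\{x\}$. We claim that $A_1$ has a crowded subset.

Suppose not. Then we can successively remove points $x_\alpha$ from $A_1$, for $\alpha<\omega_1$, with $\delta(x_\alpha,\cdot)$ bounded by some $n_\alpha\in\mathbb N$ on the points that remain. Infinitely many $n_\alpha$ coincide. On these indices, $\delta(x_\alpha,x_\beta)$ takes finitely many values for $\alpha<\beta$. Ramsey's theorem gives $\alpha<\beta<\gamma$ with
$$\delta(x_\alpha,x_\beta)=\delta(x_\alpha,x_\gamma)=\delta(x_\beta,x_\gamma),$$
contradicting (K4).

Closing one point of a crowded set under countably many witnesses gives a countable crowded $Y\subseteq A_1$. Choose $z$ that is $\prec$-above all of $Y$.

Suppose $S(z,x,y)$ with $x,y\in Y$. Pick $w_0,w_1,\dots\in Y\setminus\{x\}$ with $\delta(x,w_i)$ strictly increasing. Apply (K6) with $w=w_i$ and $x'=w_{i+1}$. Since $G$ is well-founded, $E(z,x,y,w_{i+1})$ holds for some $i$. Then $S(z,y,w_{i+1})$ holds by (K7). Starting from (K5) and repeating this step gives the path.

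(2) Identify $A$ with a subset of $2^\omega$, and let $\prec$ have type $\omega_1$. Put $\delta(x,y)=\Delta(x,y)$ for $x\ne y$, and $\delta(x,x)=0$. Define $\sqsubset$ by comparing values of $\delta$, and let $F$ be the least relation satisfying (K3). Then $\succ$, $\sqsupset$ and $F$ are well-founded, and (K1)–(K3) hold. So does (K4), because three binary strings cannot pairwise first differ at the same position.

For each $z$, fix an injection $\nu_z:\{x:x\prec z\}\to\mathbb N$. For $y\prec z$, the set
$$D_z(y)=\{x\prec z:\nu_z(x)\le\nu_z(y)\}$$
is finite. Choose $m_z(y)\in\mathbb N$ greater than $\Delta(u,v)$ for all distinct $u,v\in D_z(y)$.

For $y,x'\prec z$, draw an edge from $(z,x,y)$ to $(z,y,x')$ when
$$x\in D_z(y),\qquad x'\ne x,\qquad\Delta(x,x')\ge m_z(y).$$
The choice of $m_z(y)$ has two consequences.

- Along an edge, $x'\notin D_z(y)$. So the target is not initial, and $y\in D_z(x')$.
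- At most one element of $D_z(y)$ agrees with $x'$ on the first $m_z(y)$ bits. So each triple has at most one incoming edge.

Let $S$ contain the triples reachable from those of the form $(z,x,x)$ with $x\prec z$. Let $E$ describe the edges leaving $S$. Then (K5) and (K7) hold, and $S(z,x,y)$ implies $y\prec z$ and $x\in D_z(y)$.

Let $G$ consist of the pairs $(z,x,y,w;z,x,y,x')$ with $y\prec z$ and
$$\delta(x,w)<\delta(x,x')<m_z(y).$$
This relation is well-founded. Clause (K6) holds through $E$ if $\delta(x,x')\ge m_z(y)$, and through $G$ otherwise.

By the two consequences above, each triple in $S$ is reached by a unique path of ticks from an initial triple. Let $t$ be the length of this path, and put $t=0$ outside $S$. ∎

For a counter instance $J$, form $J^*$ by replacing each variable by a triple of variables. Replace $i=0$ by "$i$ is initial" and $j=i+1$ by "there is a tick from $i$ to $j$". Then $K\cup J^*$ is an equality instance.

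**Lemma 5.4.** *If $K\cup J^*$ is satisfiable over an uncountable set, then $J$ is satisfiable. If $J$ is satisfiable, then $K\cup J^*$ is satisfiable over a set of size $\aleph_1$.*

*Proof.* For the first statement, pull the solution back along the map that sends $i$ to the $i$-th triple of the path in Lemma 5.3(1). For the second, pull a solution of $J$ back along $t$. Both maps send true premises to true premises, so the clauses are preserved. Pullbacks also preserve well-foundedness. ∎

### 5.3 Passing to successor cardinals

Given an equality instance $I$, form $I^+$ as follows. Add a fresh well-founded variable $\succ$ with clause (K1). Give each predicate variable of $I$ an extra argument $z$, placed in both halves if the variable is well-founded. To each clause of $I$, add the premise $x\prec z$ for each of its original variables $x$.

**Lemma 5.5.** *For an infinite cardinal $\lambda$, $I^+$ is satisfiable over a set of size $\lambda^+$ if and only if $I$ is satisfiable over a set of size $\lambda$.*

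*Proof.* In a solution of $I^+$, the relation $\prec$ is a well-order. Fixing a $z$ with exactly $\lambda$ predecessors gives a solution of $I$ on them.

Conversely, let $\prec$ have type $\lambda^+$. Each $z$ has at most $\lambda$ predecessors, so we can choose a solution of $I$ on them. Combine these solutions, letting the well-founded variables of $I$ relate only tuples with the same $z$. ∎

Theorem 5.1 follows from Lemmas 5.2 and 5.4 and $n-1$ applications of Lemma 5.5.

**Remark 5.6.** Function variables must be excluded in Theorem 4.1. With a nullary function variable $c$ and a unary one $f$, translate $i=0$ as $i=c$ and $j=i+1$ as $j=f(i)$. Every interpretation contains the path $c,f(c),\dots$. Over any infinite domain, we can also choose a surjection $t$ onto $\mathbb N$, and then $c$ and $f$ with $t(c)=0$ and $t(f(x))=t(x)+1$. The proof of Lemma 5.4 thus gives $\Sigma^1_2$-hardness over every infinite domain.

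## 6 Decidability after Adding Cohen Reals

Fix a cardinal $\kappa\ge\beth_\omega$. Let $\mathbb P$ be the forcing by finite partial functions $\kappa\times\omega\to2$, and let $\dot r_\alpha$, for $\alpha<\kappa$, name the Cohen reals that it adds. We use standard facts about forcing [11], including that $\mathbb P$ is weakly homogeneous and that its antichains are countable.

**Theorem 6.1.** *In every generic extension by $\mathbb P$, a normal instance $I$ is satisfiable over $\mathbb R$ if and only if $\Phi_{\mathsf R}(I)$ is satisfiable. Consequently, satisfiability of order instances over $\mathbb R$ is NEXPTIME-complete there.*

The formula $\Phi_{\mathsf R}(I)$ is the same in the ground model and in the extension, because the algorithm of Lemma 4.4 computes it in both. The equivalence therefore follows from Lemma 4.5(5) and the next lemma. The complexity bounds then follow as in Theorem 4.1.

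**Lemma 6.2.** *If some condition of $\mathbb P$ forces that a normal instance $I$ is satisfiable over $\mathbb R$, then $\Phi_{\mathsf R}(I)$ is satisfiable.*

*Proof.* We work in the ground model. The plan is to decide ranks as well as truth values, so that any compatible family of decisions respects well-foundedness. We then make these decisions depend continuously on points of $2^\omega$.

By weak homogeneity, the empty condition forces satisfiability. Fix names for a solution over $(2^\omega,<)$. For each $W\in\mathcal R$, also fix a name for an ordinal-valued rank function that strictly decreases along $W$.

Let $n$ be the width of $I$. For each nonempty $u\subseteq\kappa$ of size at most $n$, choose a maximal antichain $A_u\subseteq\mathbb P$ whose members decide all predicate atoms and all ranks on tuples from $\{\dot r_\alpha:\alpha\in u\}$. Choose an injection $f_u:\omega\to\kappa\times\omega$ whose range contains the domains of all members of $A_u$. For singletons, arrange that $f_{\{\alpha\}}(2\ell)=(\alpha,\ell)$.

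**Step 1: making the decisions uniform.** There is a set $H\subseteq\kappa$ of type $\omega_1$ with the following properties for $u,u'\subseteq H$.

- **(H1)** The set $A^k=\{p\circ f_u:p\in A_u\}$ depends only on $k=|u|$. So do the truth values decided by the condition corresponding to each $a\in A^k$, when elements of $u$ are named by their positions.
- **(H2)** Whether $f_u(j)=f_{u'}(j')$ depends only on $j,j'$ and the relative order of the elements of $u$ and $u'$.

To obtain $H$, color each $2n$-element set by this information for all its subsets $u,u'$ of size at most $n$. Ranks are not recorded. A color is thus a subset of a fixed countable set, and the Erdős–Rado theorem applies. Smaller subsets of $H$ are handled by adding elements on top.

Each $A^k$ is a maximal antichain of finite partial functions $\omega\to2$.

**Step 2: describing the overlaps.** Consider pairs $(u,j)$ with $u\subseteq\mathbb Q$, $1\le|u|\le n$ and $j\in\omega$. Declare $(u,j)$ and $(u',j')$ equivalent if $f_u(j)=f_{u'}(j')$ holds after order-embedding $u\cup u'$ in $H$. By (H2), this is an equivalence relation, and $\mathrm{Aut}(\mathbb Q,<)$ acts on its classes.

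A finite set *supports* a class if every automorphism fixing the set pointwise fixes the class. For actions of $\mathrm{Aut}(\mathbb Q,<)$, the intersection of two finite supports is a support; this is Mostowski's support lemma (see [10, Ch. 4]). Hence the class of $(u,j)$ has a least support, contained in $u$.

Write this support as $u[L(k,j)]$, where $k=|u|$ and $L(k,j)$ is a set of positions. Let $\sigma(k,j)$ be the orbit of the class. Neither $L$ nor $\sigma$ depends on $u$, since the group is transitive on $k$-element sets.

Two classes with the same orbit and the same least support are equal. Indeed, an automorphism carrying one to the other preserves this finite support, and so fixes it pointwise. For $u,u'\subseteq H$ of sizes $k,k'$ we conclude that

$$f_u(j)=f_{u'}(j')\iff\sigma(k,j)=\sigma(k',j')\ \text{ and }\ u[L(k,j)]=u'[L(k',j')].\tag{$*$}$$

Call a tuple *injective* if its entries are distinct. For any injective $k$-tuple $\bar s$ with $1\le k\le n$, put
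$$\mathrm{key}(\bar s,j)=\big(\sigma(k,j),\ \bar s[L(k,j)]\big).$$
By $(*)$ and the injectivity of $f_u$, the map $j\mapsto\mathrm{key}(\bar s,j)$ is injective. Also $L(1,2\ell)=\{1\}$, because $(\alpha,\ell)\ne(\beta,\ell)$ for $\alpha\ne\beta$.

**Step 3: making the decisions continuous.** We construct finite partial functions $\gamma_m$ with values in $\{0,1\}$. Their arguments are pairs $(\sigma,\bar t)$, where $\bar t$ is a possibly empty injective tuple of strings of length $m$. Write $\gamma_m[\bar s]$ for the finite partial function $j\mapsto\gamma_m(\mathrm{key}(\bar s,j))$. We require:

- **(T1)** If $\gamma_m(\sigma,\bar t{\restriction}m)$ is defined, then $\gamma_{m+1}(\sigma,\bar t)$ has the same value.
- **(T2)** For each string $s$ of length $m$ there is a string $w$ such that, for $b=0,1$, the bits $\gamma_{m+1}[sb](2\ell)$ with $\ell\le|w|$ spell $wb$.
- **(T3)** For each injective $k$-tuple $\bar s$ of strings of length $m$, with $1\le k\le n$, the function $\gamma_m[\bar s]$ contains a member of $A^k$.

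To pass from $m$ to $m+1$, first copy values as in (T1). At this point $s0$ and $s1$ carry the same finitely many bits. Choose $w$ so that it covers and agrees with those at even arguments, and extend to obtain (T2). There is no conflict, because the keys $\mathrm{key}(sb,2\ell)$ are pairwise distinct.

Then treat the finitely many tuples $\bar s$ in (T3) one at a time. The current $\gamma_{m+1}[\bar s]$ is compatible with some member of $A^k$. Since the keys of $\bar s$ are distinct, we can extend $\gamma_{m+1}$ to include that member. The same step constructs $\gamma_0$ from the empty function.

For tuples $\bar x$ from $2^\omega$, put $\gamma(\sigma,\bar x)=\gamma_m(\sigma,\bar x{\restriction}m)$ whenever this is defined for some $m$. This is consistent by (T1). For each injective $k$-tuple $\bar x$ with $1\le k\le n$, (T3) shows that $\gamma[\bar x]$ contains a unique member $a(\bar x)$ of $A^k$. It is determined by $\bar x{\restriction}m$ as soon as that tuple is injective. Thus $a$ is locally constant.

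**Step 4: obtaining solutions.** Let $Y\subseteq2^\omega$ be countable, with any well-order $\prec$. Choose an order embedding $\iota:(Y,\prec)\to H$. For each $\prec$-increasing tuple $\bar x$ from $Y$ of length at most $n$, with image $u$ under $\iota$, set
$$g(f_u(j))=\gamma[\bar x](j)$$
whenever the right side is defined. By $(*)$, equal arguments on the left have equal keys. So $g$ is a well-defined partial function $\kappa\times\omega\to2$.

Say that $g$ *forces* a statement if some finite part of $g$ does. Any finitely many such statements are forced by a single condition.

The function $g$ contains the member of $A_u$ corresponding to $a(\bar x)$. It therefore decides every predicate atom and every rank on the reals $\dot r_{\iota(y)}$ with $y\in Y$. If $x<y$ in $Y$, then (T2) at $s=x\wedge y$ shows that $g$ forces $\dot r_{\iota(x)}<\dot r_{\iota(y)}$.

Interpret the predicate variables on $Y$ by the truth values that $g$ forces. If a clause failed on $Y$, some condition would force its failure in the named solution, which is impossible. If $W(\bar a;\bar b)$ holds on $Y$, the ordinal forced as the rank of $\bar a$ exceeds the one forced as the rank of $\bar b$. Hence $W$ is well-founded, and we have a solution on $(Y,<)$.

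**Step 5: obtaining a scheme.** Color each injective tuple $\bar x$ from $2^\omega$ of length at most $n$ by the truth values that (H1) attaches to $a(\bar x)$. Give other tuples a dummy color. This is a finite Borel coloring, so take $P$ from Blass's theorem.

Apply Step 4 to a countable $Y\subseteq P$ with any well-order. Given a tuple $\bar y$ from $Y$, let $\bar x$ list its distinct entries in $\prec$-increasing order. The truth of $X(\bar y)$ depends only on the color of $\bar x$ and on the positions in $\bar x$ of the entries of $\bar y$. Both are determined by the $\mathsf R$-pattern of $\bar y$.

So one scheme solves $I$ on all such $(Y,\prec)$. By Lemma 4.3, every countable member of $\mathsf R$ is isomorphic to one of them. Lemma 4.2 completes the proof. ∎

**Corollary 6.3.** *Assume that ZFC is consistent.*

1. *ZFC neither proves nor refutes that satisfiability of order instances over $\mathbb R$ is decidable.*
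2. *The set of order instances that ZFC proves satisfiable over $\mathbb R$ is NEXPTIME-complete.*
3. *The set of order instances that ZFC proves unsatisfiable over $\mathbb R$ is undecidable.*

*Proof.* (1) CH is consistent with ZFC and implies undecidability by Theorem 5.1. Decidability can be forced by Theorem 6.1.

(2) Let $I'$ be the normal form of $I$. If $\Phi_{\mathsf R}(I')$ is satisfiable, ZFC verifies this finite fact and proves $I$ satisfiable by Lemmas 4.5(5) and 3.1. Otherwise ZFC proves that $\mathbb P$ forces $I$ to be unsatisfiable. Every theorem of ZFC is forced, so by consistency ZFC does not prove $I$ satisfiable. This gives the upper bound. For the lower bound, ZFC correctly decides each of the hard instances in the proof of Theorem 4.1.

(3) For a deterministic counter machine $M$, let $J_M$ be the counter instance saying that $M$ never accepts. We apply Lemma 5.4 inside ZFC. If $M$ accepts, ZFC proves $K\cup J_M^*$ unsatisfiable over $\mathbb R$. If $M$ halts and rejects, ZFC + CH proves it satisfiable over $\mathbb R$, so ZFC does not prove it unsatisfiable. The accepting and the rejecting machines are recursively inseparable. ∎

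**Remark 6.4.** The bound on the continuum in Theorem 5.1 cannot be raised. The continuum is never $\aleph_\omega$, and Theorem 6.1, applied over a model of GCH with $\kappa=\aleph_{\omega+1}$, gives decidability with $2^{\aleph_0}=\aleph_{\omega+1}$.

## 7 Related Work

The language pfwCSP was introduced in [1] as a target for fixpoint logic, and Kura and Unno [13] recently extended it with parity relations. Tsukada [21] studies the recursion-theoretic complexity of related extensions of Horn clauses over arithmetic. Lemma 5.2 is a routine result of that kind. The contribution of Section 5 is to obtain such hardness from equality alone.

Without well-founded variables, order instances form a variant of the Bernays–Schönfinkel–Ramsey class. Voigt [22] proves decidability over the reals, even with bounded differences, by using Ramsey's theorem to find uniform solutions. Horbach, Voigt and Weidenbach [9] treat simple integer constraints, and Klin et al. [12] give a related argument for locally finite constraint problems over atoms. Those arguments use solutions that respect the symmetries of the domain or of an ordering of it, and FAIR shows that order-invariant solutions no longer suffice here.

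Size-change termination [15] and monotonicity constraints [3] decide the termination of a given transition system. The use of Ramsey's theorem on a transitive relation in Lemma 4.2 is standard in that area. Our test for recurrence relies on Bergsträßer et al. [4].

Several ideas come from infinite combinatorics. The patterns of $\mathsf Q$ are Devlin's types [6], and those of $\mathsf B$ are due to Blass [5]. Adding a well-order, as in $\mathsf R$, goes back to Sierpiński and appears in Shelah's partition theorems for the continuum [19].

The edge relation in Lemma 5.3(2) adapts Baumgartner's coloring of countable spaces [2], which Raghavan and Todorcevic [18] extended to spaces of size $\aleph_n$. Those papers construct particular colorings. We also need finitely many clauses that force an infinite path in *every* solution. Lemma 5.5 is the familiar induction behind Kuratowski's characterization of the $\aleph_n$ [14].

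Making Cohen names uniform and then building a perfect set from finite conditions is a method used by Shelah [19, 20], related to Harrington's proof of the Halpern–Läuchli theorem. Steps 1–3 of Lemma 6.2 follow that method. Here it is combined with ranks and an arbitrary well-order to prove that a decision procedure is complete.

Dependence of decidability on set theory is known for the monadic theory of $\omega_2$, assuming the consistency of a weakly compact cardinal [8]. Other decision problems on first-order definable structures are studied by Healy and Klin [7]. We know of no earlier analysis of the decidability of general clauses with unknown well-founded relations over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$ with order alone.

## 8 Conclusion

For function-free constraints that only compare data, well-founded predicate variables leave the worst-case complexity unchanged over $\mathbb Z$ and $\mathbb Q$. Over $\mathbb R$ they make decidability depend on set theory. A solver for this fragment must therefore specify which dense order it means. Rational solutions, Borel real solutions and, assuming consistency, ZFC-provable satisfiability over the reals each admit a complete procedure.

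Two questions remain open. We have not determined the exact complexity over $\mathbb R$ under CH, and our results do not cover all models in which the continuum exceeds $\aleph_\omega$.
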